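# Which Databases Can Be Protected from Discovery through Similarity Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The owner of a similarity search service wants to serve clients without letting any of them copy the database. Altiparmak, Tosun and Ferhatosmanoglu proposed rules for detecting such copying, and asked for a quantitative account of false denials against missed attacks. We give one. We call a client legitimate if its queries are independent samples from some distribution, which is unknown to the owner and may depend on the data. The attacker holds one account unless stated otherwise.

Our main result is an exact asymptotic criterion. It holds for any similarity measure, any fixed number of returned neighbors, and any finitely supported prior on databases that is known to the owner. The error rate for legitimate clients and the fraction of records retrieved by an attacker with unlimited queries can both be made to vanish if and only if, without any defense, $O(1)$ adaptive queries followed by one batch of $O(n)$ queries retrieve only $o(n)$ of the $n$ records. If a legitimate client must with high probability receive no wrong answer at all, the surviving attacks are, up to quasi-polynomial cost, those that need few rounds. These general defenses need not be computationally efficient.

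For Euclidean 1-NN search with unrestricted queries we determine the worst-case cost of undetected copying. For at most $n$ unit-separated records in a $d$-dimensional ball of radius $\Delta\le2^{\sqrt n}$, with $n$ and $\Delta$ large, it is $\Delta^{\Theta(\min\{d,\log n\})}$ queries. An efficient detector that uses no prior enforces this cost. For $d\le n$, the same bounds hold when only exact distances are returned.

## I. Introduction

A hospital that lets outsiders search for similar patients gives away part of its data with every answer. Ordinary clients receive the records that are relevant to them. An attacker can use each answer to aim the next query, and so reach records that it could not have found otherwise. Altiparmak, Tosun and Ferhatosmanoglu [1] studied this threat in two models:

- *Reply Model.* The server returns the $k$ records nearest to the query.
- *Score Model.* The server returns only the distance to the nearest record.

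They gave attacks in both models, along with detection rules based on the spacing, closeness and number of queries. They also observed that an attacker's use of its query history might expose it. They left open how to measure a detector's false denials against its missed attacks.

Any answer must say who is legitimate. An owner rarely knows how a client's queries are distributed, and the distribution may be closely related to the data, as when one clinic searches the records of another. We therefore accept every client that samples its queries independently from a fixed distribution. A limit on the number of queries, or a ban on close queries, rejects many such clients. We ask three questions:

- Which databases can be protected while all of these clients are served?
- Which attacks can be detected if they must be served without a single error?
- How many queries does undetected copying take in Euclidean space?

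Our answers are as follows. The first two concern the reply model with any similarity measure. They assume that the owner knows a finitely supported prior that describes the attacker's uncertainty about the database.

1. **A criterion for protection** (Corollary 2.1). Fix $k$. Vanishing leakage at a vanishing error rate is possible exactly when a constant number of adaptive queries, followed by one batch of linear size, retrieves a vanishing fraction of the undefended database. When protection is possible, it holds against unlimited queries and unlimited computation.

2. **Detection measures rounds** (Theorem 2.3). At a constant false alarm probability, a detector confines every $T$-query attacker, with high probability, to the records found by one fixed attack with $O(\log T)$ rounds and $\mathrm{poly}(n,T)$ queries. Conversely, an attack with $r$ rounds of $m$ queries can be hidden from all detectors using $(2rm)^{O(r)}$ queries.

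3. **The Euclidean cost** (Theorems 3.1 and 4.1). Consider 1-NN search with unrestricted queries on unit-separated records in a ball of large radius $\Delta\le 2^{\sqrt n}$. Copying against the best detector takes $\Delta^{\Theta(\min\{d,\log n\})}$ queries in the worst case. In fixed dimension it takes $\Delta^{d+o(1)}$, which is the exponent of the exhaustive grid in [1]. Both statements also hold in the score model if $d\le n$.

These results concern an attacker with one account. Theorem 5.1 shows that $s$ unlinked accounts divide the Euclidean exponent by $\Theta(s)$, apart from polynomial factors.

### A. Related Work

**Discovery through Nearest Neighbor Queries** Yan et al. [19] studied crawling through a $k$-NN interface. Har-Peled et al. [8] recover $n$ points with $O_d(n)$ queries. Black and So [4] showed that the worst-case number of queries per point, over compact domains, has the order of the kissing number. Prabhu and Woodruff [16] studied rounds of adaptivity on the Boolean cube, and Black, Roy and Soriano [3] gave a quasi-polynomial attack there. In these works the server answers every query. Our Lemma 3.2 is a Gaussian counterpart of the net refinement in [3], [16]. Our hard databases use records that hide other records, as in [16].

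**Stateful Defenses** Query monitors have been proposed against model extraction [12] and adversarial examples [6]. Adapted attacks evade several such monitors [7], and distributed attacks have been examined on real traffic [14]. Hooda et al. [10] bound detection against false positives for defenses that threshold the similarity of queries. Building on covert learning [5], Karchmer [13] proved cryptographic limits on efficient monitors for decision tree models. Our bounds are unconditional, and they range over all defenses and all attackers.

**Probabilistic Tools** On-line tests of exchangeability appear in [18]. Our test rests on Rényi's theorem on successive maxima [17]. The greedy batch of Lemma 2.1 is in the spirit of learning the likely queries to an oracle [2], including the version with few rounds in [15]. Stopping at a random time is a standard way to turn a mistake bound into an error rate [9]. The random thresholds in Section 3 come from reproducible heavy hitters [11].

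Section 2 treats protection and detection for general similarity measures. Section 3 treats Euclidean databases, and Section 4 compares the two models. Section 5 considers several accounts or replicas, and Section 6 concludes. Throughout, $\log$ has base 2.

## II. Protection in the Reply Model

### A. Guards and Legitimate Clients

Each query ranks all possible records, with ties broken by a fixed rule. A database $D$ is a nonempty set of at most $n$ records. The reply $\mathrm{top}_D(q)$ consists of the first $k$ records of $D$ in the ranking of $q$, or all of them if there are fewer than $k$. The only property of similarity that we use in this section is

$$\mathrm{top}_D(q)\subseteq L\subseteq D\quad\Longrightarrow\quad \mathrm{top}_L(q)=\mathrm{top}_D(q).\tag{1}$$

**Definition 2.1:** A *guard* is a randomized procedure with memory that knows $D$ and responds to each query. A response is *correct* if it equals $\mathrm{top}_D(q)$. In particular, a denial is incorrect. A *legitimate client* sends an infinite sequence of independent queries with a common distribution.

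- The guard has *error rate* $\beta$ if, for every database, every legitimate client and every $t$, response $t$ is incorrect with probability at most $\beta$.
- It has *false alarm probability* $\alpha$ if, for every database and every legitimate client, the probability that any response is ever incorrect is at most $\alpha$.

In this section $D$ is drawn from a prior $\pi$ with finite support, and "every database" refers to this support. Both sides know $\pi$. An attacker is an adaptive strategy whose coins are independent of $D$. It *retrieves* the records of $D$ that appear in the responses. Only finitely many records occur, so we may identify queries that rank them alike and regard the set of queries as finite.

**Definition 2.2:** The *leakage* $v(\beta)$ is the infimum over guards with error rate $\beta$ of the supremum over attackers of the expected number of retrieved records, divided by $n$. The number of queries is unlimited.

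A *$K$-scouting attack* sends at most $K$ adaptive queries to an unguarded database, and then one batch of at most $Kn$ queries. Let $a(K)$ be the largest expected number of records retrieved by such an attack, divided by $n$.

### B. Freezing Scheme

We first show that one batch can anticipate every query of a client that has no further knowledge of the database.

**Lemma 2.1:** For every prior and every $\eta>0$ there is a set $B$ of at most $n/\eta$ queries such that, with $L=\bigcup_{q\in B}\mathrm{top}_D(q)$, every fixed query $q$ satisfies $\Pr[\mathrm{top}_D(q)\not\subseteq L]\le\eta$.

*Proof:* Start with $B$ empty, and add a violating query as long as there is one. Each addition increases $E|L|$ by more than $\eta$, and $E|L|\le n$. ■

For a database and a sequence of queries, we define histories $H_0,H_1,\dots$ recursively. The history $H_0$ is empty. Given $H=H_{t-1}$, condition $\pi$ on the databases that produce $H$ on the same queries, and let $B(H)$ be the batch of Lemma 2.1 for this conditional prior. Let $L(H)$ consist of the records in $H$ and the records in the replies to $B(H)$. Query $t$ is a *surprise* if

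$$\mathrm{top}_D(q_t)\not\subseteq L(H_{t-1}).$$

We obtain $H_t$ by appending $q_t$, its correct reply, and a bit that says whether it was a surprise.

An attacker rarely causes a surprise. A legitimate client may cause many, but then it tends to cause some early. The guard in Figure 1 uses this difference. Its parameters are positive integers $K,h$ and the number $\eta$.

```
choose J uniformly from {1, ..., K}
answer queries 1, ..., J-1 correctly
if at least h of them were surprises
    answer all later queries correctly
else                                      (freeze)
    L = L(H_{J-1})
    answer every later query q with top_L(q)
```
Fig. 1. Freezing guard

**Theorem 2.1:** The freezing guard has error rate $h/K$. Against an attacker that is told $b$ bits depending arbitrarily on $D$, it freezes except with probability at most

$$2^b\binom Kh\eta^h .$$

When it freezes, all of its responses are computed from the replies to fewer than $K$ adaptive queries and one batch of at most $n/\eta$ queries.

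*Proof:* Fix $D$, a legitimate client and a time $t$. Histories and surprises are defined by correct replies, so they are independent of $J$. By (1), response $t$ is incorrect only if, for some $j\le t$,

- $J=j$,
- fewer than $h$ surprises precede query $j$, and
- $\mathrm{top}_D(q_t)\not\subseteq L(H_{j-1})$.

The pairs $(H_{j-1},q_t)$ and $(H_{j-1},q_j)$ have the same distribution. Hence the error probability is at most

$$\frac1K\sum_{j=1}^K\Pr[\text{query }j\text{ is one of the first }h\text{ surprises}]\le\frac hK .$$

Now fix the attacker's coins and one value of the $b$ bits. Run the resulting deterministic strategy on an unguarded $D\sim\pi$. Query $t$ is determined by $H_{t-1}$, and the conditional law of $D$ is the one used to define $B(H_{t-1})$. So query $t$ is a surprise with conditional probability at most $\eta$.

The history contains the earlier surprise bits. Therefore any $h$ specified queries are all surprises with probability at most $\eta^h$. A union bound over their positions and over the $2^b$ values gives the stated probability, because the guarded and unguarded runs agree before time $J$. The last assertion follows from the definition of $L$. ■

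The guard thus tolerates side information. With $h=b+\lceil\log(1/\varepsilon)\rceil$, $K=\lceil h/\beta\rceil$ and $\eta=\beta/12$, its error rate is $\beta$, and it fails to freeze with probability at most $2^b(eK\eta/h)^h\le2^{b-h}\le\varepsilon$. The theorem also limits what can be inferred, since later responses depend on $D$ only through $L$.

### C. Imitation Scheme

We next disguise an attack as a legitimate client. An *$r$-round attack* sends batches $B_1,\dots,B_r$, each determined by its coins and the replies to earlier batches. Pad the batches to fixed lengths $m_1=\dots=m_{r-1}=m$ and $m_r$. For $0<\varepsilon\le1/2$ put

$$\gamma=\frac{\varepsilon}{rm^2},\qquad w_j=\frac{\gamma^{j-1}}{1+\gamma+\dots+\gamma^{r-1}}\ge\frac{\gamma^{j-1}}2 .$$

The attacker in Figure 2 gives later rounds so little weight that it knows their queries before it has to send them.

```
repeat
    draw a label (j,i), 1 <= i <= m_j, with probability w_j / m_j
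    if some label of an earlier round has not yet occurred
        stop
    compute B_j from the first responses to the labels of earlier rounds
    send the i-th query of B_j
```
Fig. 2. Imitation of a legitimate client

The *ideal run* uses the same labels and the same coins for the attack and the guard. It never stops, and it always uses the batches that the attack would send to the unguarded $D$. Given $D$ and the attack's coins, it is a legitimate client. The labels are *in order* if, for each $j<r$, all labels of round $j$ occur before any label of round $j+1$.

**Lemma 2.2:** The labels are in order with probability at least $1-\varepsilon$. Suppose that they are, and that in the ideal run the first occurrence of every label of rounds $1,\dots,r-1$ is answered correctly. Then the actual and ideal runs are identical.

*Proof:* Some label of round $j+1$ precedes a given label of round $j$ with probability at most $w_{j+1}/(w_j/m)=\gamma m$. There are fewer than $rm$ labels to consider, and $\gamma rm^2=\varepsilon$. The second assertion follows by induction on time. The attacker has all the correct replies that it needs for its next query, so it sends the ideal query and receives the ideal response. ■

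### D. When a Database Can Be Protected

The two schemes bound the leakage from opposite sides.

**Theorem 2.2:** For every prior, every integer $K\ge1$, every $0<\beta\le1$ and every $0<\varepsilon\le1/2$,

$$a(K)-2\varepsilon-4k\beta\Big(\frac{K+1}{\varepsilon}\Big)^{K+1}\ \le\ v(\beta)\ \le\ a\big(\lceil1/\beta\rceil^2\big)+\beta .$$

*Proof:* For the upper bound put $K'=\lceil1/\beta\rceil$, and use the freezing guard with parameters $K'$, $h=1$ and $\eta=1/K'^2$. It has error rate $\beta$ and freezes except with probability $1/K'\le\beta$.

Given an attacker, define a scouting attack as follows. It draws $J$, runs the attacker for $J-1$ queries, and forms the history $H$ with all surprise bits zero. It then sends $B(H)$, or nothing if $H$ is impossible. This is a $K'^2$-scouting attack. Whenever the guard freezes, this attack retrieves the frozen set $L$, which contains everything that the attacker retrieves.

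For the lower bound, fix any guard with error rate $\beta$. Imitate an optimal $K$-scouting attack, with $r=K+1$, $m=1$ and $m_r=Kn$. Write $w=w_r\ge\gamma^K/2$ and $T_0=\lceil1/(\varepsilon w)\rceil$.

By Markov's inequality, a label of the last round occurs by time $T_0$ except with probability $\varepsilon$. In the ideal run, the first $T_0$ responses are correct except with probability $\beta T_0$. By Lemma 2.2, the two runs agree forever except with probability $2\varepsilon+\beta T_0$.

Let $Z$ count the labels of the last round that are never answered correctly in the ideal run. Each has limiting frequency $w/(Kn)$. So the lower limit of the fraction of incorrect responses is almost surely at least $Zw/(Kn)$, and Fatou's lemma gives $EZ\le\beta Kn/w$. Each such label costs the attacker at most $k$ records. Hence

$$v(\beta)\ge a(K)-2\varepsilon-\beta\,(T_0+kK/w).$$

Finally, $T_0+kK/w\le2\gamma^{-K}(2/\varepsilon+kK)\le4k\gamma^{-K-1}$, where $\gamma=\varepsilon/(K+1)$. ■

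**Corollary 2.1:** Fix $k$, and consider any sequence of similarity measures and finitely supported priors, indexed by $n$. The following are equivalent.

(i) There are error rates $\beta_n\to0$ with $v_n(\beta_n)\to0$.

(ii) For every fixed $K$, $a_n(K)\to0$.

*Proof:* Under (i), the lower bound gives $\limsup a_n(K)\le2\varepsilon$ for all fixed $K$ and $\varepsilon$. Under (ii), choose $K_n\to\infty$ slowly enough that $a_n(K_n^2)\to0$, and apply the upper bound with $\beta_n=1/K_n$. ■

As an example, take $k=1$ on the line and let $n$ be a square. Form $\sqrt n$ disjoint zones, each with $n^2$ disjoint slots of $2\sqrt n$ consecutive integers. In each zone independently, choose a random slot and make a random half of it a cluster of records. Without a guard, $O(n)$ adaptive queries copy this database [4], [8].

The adaptive queries of a $K$-scouting attack touch at most $K$ clusters. If a cluster is untouched, the batch is the one that would be sent without that cluster, and the latter batch is independent of its slot. That batch meets the slot with probability at most $K/n$. Queries outside the slot can return only the cluster's two end records. Therefore

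$$a(K)\le\frac{K+2}{\sqrt n}+\frac Kn .$$

So at error rate $n^{-1/6}$, an unlimited attacker can be held to an expected $O(n^{-1/6})$ fraction of the records.

In contrast, suppose that all records form one cluster in a random slot of $2n$ integers. One query finds the slot and $2n$ more exhaust it. Then $a(2)=1$, and the database cannot be protected, however many slots there are.

### E. Attack Detection

The freezing guard makes occasional errors throughout a long session. We now ask for a small false alarm probability instead. The detector rests on an identity.

In a sequence $\ell_1,\dots,\ell_N$ from an ordered set, call index $i$ *leading* if $\ell_i\ge\ell_{i'}$ for all $i'<i$. Let $N_x$ be the number of leading indices with value $x$.

**Lemma 2.3:** If the $\ell_i$ are independent and identically distributed, then for every integer $\theta\ge1$,

$$E\prod_x\binom{N_x+\theta}{\theta}=\binom{N+\theta}{\theta}.$$

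*Proof:* In a uniformly random ordering of $N$ distinct items, the events that item $i$ exceeds all earlier items are independent and have probabilities $1/i$ [17]. The number $R$ of these successive maxima therefore satisfies

$$E(\theta+1)^R=\prod_{i=1}^N\Big(1+\frac\theta i\Big)=\binom{N+\theta}\theta.\tag{2}$$

Attach independent uniform numbers $U_i\in[0,1]$, and order the pairs $(\ell_i,U_i)$ lexicographically. Their relative order is uniform, so (2) applies.

Now condition on the $\ell_i$. Pair $i$ is a successive maximum exactly when $i$ is leading and $U_i$ exceeds $U_{i'}$ for all earlier leading indices $i'$ of the same value. Different values involve disjoint sets of the $U_i$. Applying (2) to each value shows that the conditional expectation of $(\theta+1)^R$ is the product in the lemma. ■

The detector in Figure 3 uses a function $\lambda$ that assigns an ordered value to a pair of replies. The function is fixed before the session and may depend on $D$.

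```
on query number t, with correct reply y_t
    for i = 1 to t-1 do
        l_i = λ(y_i, y_t)
    Φ_t = product over values x of binomial(N_x + θ, θ)
    if Φ_t >= 2 t^(θ+2) / α
        deny this query and all later queries
    else
        return y_t
```
Fig. 3. Product detector

**Lemma 2.4:** The product detector has false alarm probability $\alpha$.

*Proof:* For a legitimate client, the $\ell_i$ are independent and identically distributed given $y_t$. Lemma 2.3 gives $E\Phi_t=\binom{t-1+\theta}\theta\le t^\theta$. By Markov's inequality, the probability of any alarm is at most $\sum_t\alpha/(2t^2)<\alpha$. ■

**Theorem 2.3:** Fix a prior, $0<\alpha<1$ and $0<\varepsilon\le1/2$.

(i) Given $T$, let $r=\lceil\log(2T^3/\alpha)\rceil$. There are a guard with false alarm probability $\alpha$ and an $r$-round attack $A$, with at most $nrT/\varepsilon$ queries per round, that have the following property. Every attacker with $T$ queries retrieves, with probability at least $1-\varepsilon$, only records that $A$ retrieves from the unguarded database.

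(ii) For every attack $A$ with $r$ rounds of $m$ queries, there is an attacker with at most $3(rm^2/\varepsilon)^r$ queries that has the following property. Against every guard with false alarm probability $\alpha$, it retrieves everything that $A$ retrieves from the unguarded database, with probability at least $1-\alpha-2\varepsilon$.

*Proof:* (i) Put $\eta=\varepsilon/(rT)$. In each round, $A$ sends the batch of Lemma 2.1 for the prior conditioned on its earlier replies. Let $L_j$ be the set of records retrieved in the first $j$ rounds, with $L_0=\emptyset$. The *level* of a reply is the least $j\le r$ such that $L_j$ contains it, or $r+1$ if there is none. Use the product detector with $\theta=1$ and with $\lambda(y,y')$ equal to the level of $y$.

Fix the attacker's coins and some $0\le j<r$. Imagine running the attacker with responses $\mathrm{top}_{L_j}$. Its $T$ queries are then determined by the first $j$ rounds of $A$. By the choice of the next batch, all their correct replies have level at most $j+1$, except with probability $T\eta$. By (1), the unguarded run sends the same queries as this imagined run, up to and including its first query of level greater than $j$.

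Thus, except with probability $rT\eta=\varepsilon$, for every $j<r$ the first reply of level greater than $j$, if there is one, has level exactly $j+1$. A query of level $r+1$ at time $t\le T$ is then preceded by leading indices with all the values $1,\dots,r$. This gives $\Phi_t\ge2^r\ge2t^3/\alpha$, so the query is denied.

(ii) Imitate $A$ for $\lceil m^2/(\varepsilon w_r)\rceil\le3\gamma^{-r}$ steps. By Markov's inequality, each label of the last round is missed with probability at most $\varepsilon/m$. The labels are in order except with probability $\varepsilon$. The ideal run has no incorrect response except with probability $\alpha$. Now apply Lemma 2.2. ■

Apart from these additive losses in success probability, a database can therefore be retrieved undetected with $2^{\mathrm{polylog}\,n}$ queries exactly when it can be retrieved unguarded with $2^{\mathrm{polylog}\,n}$ queries in $\mathrm{polylog}\,n$ rounds.

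## III. Vulnerabilities of Euclidean Databases

We now drop the prior and take $k=1$. A database is a nonempty set of at most $n$ points in the ball of radius $\Delta$ about the origin of $\mathbb R^d$, with pairwise distances at least 1. A query may be any point of $\mathbb R^d$. This freedom matters, since queries confined to the data ball can be exponentially costly in $d$ even without a guard [4].

**Definition 3.1:** $S(n,d,\Delta)$ is the least $T$ such that, against each guard with false alarm probability $1/10$, some attacker with $T$ queries outputs the database with probability at least $2/3$, for every database.

**Theorem 3.1:** Let $n\ge6400$, $640\le\Delta\le2^{\sqrt n}$ and $\kappa=\min\{d,\log n\}$. For an absolute constant $C$,

$$\tfrac13\,\Delta^{\kappa/2000}\le S(n,d,\Delta)\le\Delta^{C\kappa}.$$

If $d$ is fixed and $\Delta\to\infty$ within this range, then $S=\Delta^{d+o(1)}$. The lower bounds are enforced by product detectors that use only the distances between replies.

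We give two attacks and then the detector. The theorem is proved at the end of the section.

### A. Random Scheme

**Lemma 3.1:** With $p=(2\Delta+1)^{-d}$, we have $S\le(d+1)\lceil p^{-1}\ln(10(d+1)/p)\rceil$.

*Proof:* Send independent uniform queries from the ball of radius $\Delta+1/2$. This is a legitimate client. The open balls of radius $1/2$ about the records are disjoint, each has probability $p$, and a query in one of them returns its center. In particular there are at most $1/p$ records.

Divide the queries into $d+1$ equal blocks. With probability at least $0.9$, every block hits every ball. So with probability at least $0.8$, every record is returned at least $d+1$ times. ■

### B. Progressive Scheme

In high dimension it is cheaper to approach the records in stages. Call a set $P$ an *$R$-net* if every record is within distance $R$ of a point of $P$. Put $\tau=(2n)^{-34}$.

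**Lemma 3.2:** Let $P$ be an $R$-net with at most $n$ points, and let $\sigma^2=R^2/(32\ln(2n))$. Choose $p$ uniformly from $P$ and draw a query from $\mathcal N(p,\sigma^2I)$. The records that are returned with probability at least $\tau$ form an $R/2$-net.

*Proof:* Fix a record $x$. Let $F$ be the set of queries whose reply is within $R/2$ of $x$.

First draw $q$ from $\mathcal N(x,\sigma^2I)$. A record $y$ with $\|y-x\|>R/2$ is at least as close to $q$ as $x$ only if $q-x$ has component at least $R/4$ in the direction of $y-x$. This has probability at most $\exp(-R^2/(32\sigma^2))=1/(2n)$. So $F$ has probability at least $1/2$.

Now take $p\in P$ with $\|p-x\|\le R$, and let $\varphi_x,\varphi_p$ be the two Gaussian densities. By the Cauchy–Schwarz inequality,

$$\frac14\le\Big(\int_F\varphi_x\Big)^2\le\int_F\varphi_p\cdot\int\frac{\varphi_x^2}{\varphi_p}=e^{\|x-p\|^2/\sigma^2}\int_F\varphi_p\le(2n)^{32}\int_F\varphi_p .$$

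Under the mixture, $F$ has probability at least $(2n)^{-32}/(4n)=n\tau$. One of the at most $n$ records within $R/2$ of $x$ is therefore returned with probability at least $\tau$. ■

There is a difficulty in disguising this refinement. If the next stage is centered on whichever records the first queries happened to return, those queries become special, and a detector may notice. We avoid this by making each net, with high probability, a function of the database and a few private thresholds.

**Lemma 3.3:** If $2\le\Delta\le2^{\sqrt n}$ and $n\ge2$, then $S\le n^{O(\log\Delta)}$, with a constant independent of $d$.

*Proof:* Let $r=\lfloor\log\Delta\rfloor+1$. Draw independent uniform thresholds $\tau_1,\dots,\tau_r\in[\tau/2,\tau]$, and set $P_0=\{0\}$. Let $\nu_j$ be the query distribution of Lemma 3.2 for $P_{j-1}$ and $R=\Delta2^{1-j}$. Let $f_j(x)$ be the probability that a query from $\nu_j$ returns $x$, and put

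$$P_j=\{x\in D:f_j(x)\ge\tau_j\}.$$

By induction, $P_j$ is a $\Delta2^{-j}$-net. Since $\Delta2^{-r}<1$, we have $P_r=D$.

Set

$$\xi=\frac{\tau}{200nr},\qquad m=\Big\lceil\frac{25nr}{\xi^2}\Big\rceil,\qquad\gamma=\frac1{100mr},$$

and let $w_1,\dots,w_r$ be probabilities proportional to $\gamma^{j-1}$. At each step the attacker draws a stage $j$ with probability $w_j$. It stops if an earlier stage has had fewer than $m$ queries. Otherwise it sends a fresh query from its estimate of $\nu_j$. Its estimate of $P_j$ is the set of records with frequency at least $\tau_j$ among the first $m$ replies of stage $j$. After $2\gamma^{-r}$ steps it outputs its estimate of $P_r$.

In the ideal run the queries are drawn from the true $\nu_j$. Given the thresholds, this is a legitimate client with distribution $\sum_jw_j\nu_j$. We bound five events in that run.

1. Some $\tau_j$ is within $\xi$ of some $f_j(x)$. Since $f_j$ depends only on earlier thresholds, this has probability at most $4nr\xi/\tau=0.02$.
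2. Some frequency among the first $m$ correct replies of a stage $j$ differs from $f_j(x)$ by more than $\xi$. By Chebyshev's inequality, this has probability at most $nr/(4m\xi^2)\le0.01$.
3. For some $j$, stage $j+1$ is drawn before stage $j$ has been drawn $m$ times. This has probability at most $rm\gamma=0.01$.
4. Stage $r$ is drawn fewer than $m$ times. The expected time for $m$ draws is at most $2m\gamma^{1-r}$, so this has probability at most $m\gamma=0.01/r$.
5. Some response is incorrect. This has probability at most $0.1$.

Outside these events every estimated net is correct, the two runs coincide under the natural coupling, and the output is $D$. Since $r\le\sqrt n+1$, we have $1/\gamma=n^{O(1)}$. ■

This attack succeeds even if the guard is only required to accept clients whose distribution is a finite mixture of spherical Gaussians.

### C. Attack Detection

Fix an integer $g\ge16$ and put $R_j=\Delta(40g)^{-j}$. Use the product detector with

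$$\lambda(y,y')=j\quad\text{when}\quad2R_j<\|y-y'\|\le2R_{j-1},\qquad\lambda(y,y)=\infty.$$

It needs $t-1$ distance computations at time $t$. We construct databases on which an attacker must solve a sequence of searches. Without a guard their costs add, whereas the detector makes them multiply.

Choose $1\le d'\le d$, and place all records in the subspace of the first $d'$ coordinates. Put $M=g^{d'}$ and $r=\lfloor\log_{40g}\Delta\rfloor$, and assume $r\ge1$. The usual volume bounds give two sets in $\mathbb R^{d'}$:

- a set $Z$ of $M$ points in the ball of radius $20g$, with pairwise distances at least 20;
- a set $Y$ of at most $5^{d'}$ points on the sphere of radius 8, with pairwise distances at least 4, such that every point of the sphere is within 4 of $Y$.

Start with $c_0=0$. For $j=1,\dots,r$, the *sites* of level $j$ are the points of $c_{j-1}+R_jZ$. The records of level $j$ are the points of $z+R_jY$, over all these sites $z$. Choose $c_j$ uniformly among the sites. Finally add $c_r$ as the only record of level $r+1$. There are at most $r(5g)^{d'}+1$ records.

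By downward induction, all records of level greater than $j$ lie within $R_j$ of $c_j$. Records of level $j\le r$ are at least $4R_j$ from each other and at least $8R_j$ from $c_j$. Hence, if $y$ has level $j$ and $y'$ has a greater level,

$$7R_j\le\|y-y'\|\le2R_{j-1},\qquad\text{so}\qquad\lambda(y,y')=j.\tag{3}$$

As $R_r\ge1$, the database has the required radius and separation.

Let $\bar q$ be the projection of $q$ onto the subspace. Projection does not change which of two records is closer. We say that $q$ *visits* a site $z$ of level $j$ if $\|\bar q-z\|<8R_j$. A query visits at most one site of each level.

**Lemma 3.4:** Let $1\le j\le r$. A query that does not visit $c_j$ has a reply of level at most $j$. A query that visits any site of level $j$ has a reply of level at least $j$.

*Proof:* Suppose $\delta=\|\bar q-c_j\|\ge8R_j$. Some point of $c_j+R_jY$ is within $\delta-8R_j+4R_j$ of $\bar q$, while every record of greater level is at distance at least $\delta-R_j$. This proves the first assertion.

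If $q$ visits $z$, some point of $z+R_jY$ is within $12R_j$ of $\bar q$. By (3), every record of smaller level is at distance at least $7R_{j-1}-12R_j>12R_j$ from $\bar q$. ■

The next lemma allows several accounts, for use in Section 5.

**Lemma 3.5:** Suppose an attacker has $s$ accounts, each watched by its own copy of the detector, and sends at most $T$ queries per account. If it outputs the random database above with probability at least $2/3$, then

$$(M/8)^{r/s}\le2\min\{M,2T\}\;\theta^r\,\big(2T^{\theta+2}/\alpha\big)^{1/\theta}.\tag{4}$$

*Proof:* Fix coins for which the attacker succeeds on at least $2/3$ of the $M^r$ paths $(c_1,\dots,c_r)$. We may help it by answering the query that triggers an alarm before closing that account. It can then compute all alarms itself. So we may regard it as a deterministic strategy on an unguarded database that never uses a closed account. Append one query, outside all accounts, at the point $c_r$ of its output, or anywhere if the output is not of this form. In a successful run this query visits every $c_j$.

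*Some successful run has many wrong visits.* For a successful path, let $u_j\in\{1,\dots,M\}$ be the position of $c_j$ in the order in which sites of level $j$ are first visited.

The points $c_1,\dots,c_{j-1}$ determine the set $D_j$ of records of level at most $j$. By Lemma 3.4 and (1), the queries agree with those of the run on $D_j$, up to and including the first visit to $c_j$. So $c_1,\dots,c_{j-1}$ and $u_j$ determine $c_j$. The map from successful paths to tuples $(u_1,\dots,u_r)$ is therefore injective.

For a uniformly random tuple, $E\sum_j\ln(M/u_j)\le r$, because $M!\ge(M/e)^M$. Since $\ln8>2$, Markov's inequality shows that at most half of all tuples have product at most $(M/8)^r$. Hence some successful run has

$$\prod_ju_j>(M/8)^r.\tag{5}$$

*Each account makes few wrong visits.* In this run, call a query a *trial of level $j$* if it is the first visit to a site of level $j$ and precedes every visit to $c_j$. There are $u_j-1$ such trials. By Lemma 3.4, each has a reply of level exactly $j$, and all earlier replies have level at most $j$.

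Consider one account, and let $n_j$ count its trials of level $j$. We claim that $\prod_j(n_j+1)$ is at most the right side of (4).

Discard the query that triggered the account's alarm, if there is one. This divides the product by at most 2, and the claim is clear if no query remains. Otherwise let query $t$ of the account be its first remaining query whose reply has the greatest level, say $i$. The account's trials of each level $j<i$ precede query $t$. By (3), they are leading indices with value $j$ in the computation of $\Phi_t$. Query $t$ raised no alarm, so

$$\prod_{j<i}\Big(\frac{n_j+1}\theta\Big)^\theta\le\prod_{j<i}\binom{n_j+\theta}\theta\le\Phi_t<\frac{2T^{\theta+2}}\alpha .$$

Level $i$ contributes a factor of at most $\min\{M,2T\}$, and no trials of greater level remain. This proves the claim.

Finally, $u_j$ is one plus the sum of the $n_j$ over all accounts, which is at most the product of the $n_j+1$ over all accounts. Together with (5), this gives (4). ■

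*Proof of Theorem 3.1:* Lemma 3.1 gives $\Delta^{O(d)}$ in general and $\Delta^{d+o(1)}$ for fixed $d$. Lemma 3.3 gives $\Delta^{O(\log n)}$. This proves the upper bounds.

For the general lower bound take $g=16$, $\theta=1$ and $d'=\min\{d,\lfloor\log n/(2\log80)\rfloor\}$. The assumptions give $d'\ge\kappa/26$ and $(\log\Delta)/19\le r\le\sqrt n/9$. The number of records is at most $r\sqrt n+1\le n$. Since $M/8\ge2^{d'}$, inequality (4) gives

$$8T^4/\alpha\ \ge\ 2^{d'r/s}\ \ge\ \Delta^{\kappa/(500s)}.\tag{6}$$

Setting $s=1$ and $\alpha=1/10$ proves the bound.

For fixed $d$, take $d'=d$ and fix $g$ and $\theta$. The construction has $O(\log\Delta)$ records, which is at most $n$ for large $\Delta$. Inequality (4) with $s=1$ gives

$$\liminf_{\Delta\to\infty}\frac{\log S}{\log\Delta}\ge\frac{d\log g-\log(8\theta)}{(1+2/\theta)\log(40g)} .$$

Let $g\to\infty$ and then $\theta\to\infty$. ■

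## IV. Comparison of Reply Model and Score Model

It is argued in [1] that score attacks are easier to detect because they need closely spaced queries. With exact scores, however, independent queries already reveal their replies. The *sphere* of a query is the sphere centered at the query whose radius is its score.

**Lemma 4.1:** Consider finitely many independent queries from a distribution with a density. Almost surely, each sphere passes through exactly one record, namely the reply, and every point on at least $d+1$ of the spheres is a record.

*Proof:* The bisectors of pairs of records have measure zero, which gives the first assertion.

Any $d$ of the queries are almost surely affinely independent. Subtracting the equations of their spheres confines the common points to a line, so there are at most two. Condition on these queries, and let $z$ be a common point that is not a record. The sphere of another query passes through $z$ only if that query lies on the bisector of $z$ and some record. This has probability zero. There are finitely many choices of the queries involved. ■

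**Theorem 4.1:** If $d\le n$, Theorem 3.1 also holds in the score model with exact scores.

*Proof:* The server can run the same detector on the nearest records. Scores can be computed from replies, so the lower bounds persist.

By Lemma 4.1, the scores identify every record that is the reply to at least $d+1$ queries, together with its frequency. This is enough for Lemma 3.1. In Lemma 3.3, apply Lemma 4.1 to the first $m$ queries of each stage of the ideal run. The attacker needs only the records that are the reply to at least $m\tau/2\ge n+1\ge d+1$ of them. ■

Thus withholding the records does not change the order of the exponent, and in fixed dimension it does not change the exponent. This is a statement about the number of queries. Enumerating the intersections of spheres takes time exponential in $d$.

## V. Attack Detection in Replicated Databases

Suppose that the attacker can use $s$ replicas whose guards share no state or coins. Equivalently, it holds $s$ accounts that the server cannot link. Each guard has false alarm probability $\alpha$.

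**Theorem 5.1:** Assume the conditions of Theorem 3.1, and also $d\le n$ in the score model. There are guards against which copying every database with probability $2/3$ requires at least

$$\big(\alpha\,\Delta^{\kappa/(500s)}/8\big)^{1/4}$$

queries. Against any guards, $n^{O(1)}\Delta^{O(\kappa/s)}$ queries copy every database with probability at least $0.9-s\alpha$.

*Proof:* The lower bound is (6). For the upper bound we may assume $s\le r=\lfloor\log\Delta\rfloor+1$, because the bound at $s=r$ is already $n^{O(1)}$.

If $d>\log n$, divide the $r$ stages of Lemma 3.3 into $s$ consecutive groups of at most $\lceil r/s\rceil$ stages. Use the accounts in turn, each imitating the mixture for one group during $2\gamma^{-\lceil r/s\rceil}$ steps. Events 1–3 keep their bounds. Event 4 has probability at most $0.01/r$ per account, and event 5 at most $\alpha$ per account.

If $d\le\log n$, put $z=(2\Delta)^{1/s}$ and $\rho_i=\Delta z^{-i}$. Account $i$ starts with a $\rho_{i-1}$-net of at most $n$ points, initially $\{0\}$. It repeatedly chooses a uniform net point and queries a uniform point within $2\rho_{i-1}$ of it. Given the earlier accounts, this is a legitimate client.

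For each record $x$, a query falls within $\rho_i/2$ of $x$ with probability at least $(4z)^{-d}/n$, and its reply is then within $\rho_i$ of $x$. After $n^{O(1)}z^d$ queries this has happened $n(d+1)$ times for every $x$, except with probability $1/(10s)$. The records that are the reply to at least $d+1$ queries then form a $\rho_i$-net, and they can be identified in either model. Since $\rho_s=1/2$, the last net is $D$. ■

In particular, when $\alpha\log\Delta$ is small, about $\log\Delta$ unlinked accounts reduce the cost to a polynomial in $n$. This gives a quantitative reason for the joint detection across replicas recommended in [1].

## VI. Conclusion

We studied how far a similarity search service can be protected when it must serve every client with independent, identically distributed queries. If occasional errors are allowed, protection against one account is decided by a single kind of attack, a short scouting phase followed by one batch. If errors are essentially forbidden, it is decided, up to quasi-polynomial cost, by the number of rounds that an attack needs. For Euclidean databases in the range of Theorem 3.1, the worst-case cost of undetected copying is $\Delta^{\Theta(\min\{d,\log n\})}$.

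Several questions remain. The guards of Theorems 2.1 and 2.3 require the prior, and we do not know for which priors their batches can be computed efficiently. The two bounds of Theorem 2.2 give an exact criterion in the limit, but they are far apart for a given error rate. The constant in the Euclidean exponent is determined only in fixed dimension. Finally, our guarantees do not cover honest clients that refine their searches in response to earlier answers.
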